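# Noise Injection: How Much Noise Leaves a Single Minimum?

Claude

*Autonomous unpublished manuscript*

Noise injection is believed to remove spurious local minima from the training cost of a neural network. This article determines how much gaussian noise guarantees this for a logistic neuron with a bias, trained under the squared error. Let $D$ be the largest distance between a positive and a negative example. If the standard deviation of the noise is at least $D$, the average perturbed cost has exactly one critical point, and gradient flow reaches it from any initial weights. This holds in every dimension and for every sample, and the threshold $D$ cannot be lowered. At any positive noise level, the infimum of the cost is attained and the weights of all critical points obey a sharp bound. Below the threshold, adding noise may create a spurious minimum. With a trainable output layer, exponentially many spurious minima may survive arbitrarily large noise.

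## 1 Introduction

A logistic neuron computes $g(\mathbf w\cdot\mathbf x+b)$, where $g(u)=1/(1+e^{-u})$. It is trained on a sample $(\mathbf x^i,y^i)\in\mathbb R^d\times[0,1]$, $1\le i\le\ell$. Noise injection (NI) adds to each input a centered gaussian vector $\boldsymbol\eta$ with covariance $t\mathbf I$, where $t=\sigma^2>0$. The average perturbed cost is

$$C_{NI}(\mathbf w,b)=\frac1\ell\sum_{i=1}^{\ell}\mathbb E_{\boldsymbol\eta}\Big(g\big(\mathbf w\cdot(\mathbf x^i+\boldsymbol\eta)+b\big)-y^i\Big)^2. \tag{1.1}$$

Without noise, the squared error of a single neuron may have spurious (that is, nonglobal) local minima (Sontag & Sussmann, 1989). The number of local minima may even be exponential in $d$ (Auer, Herbster, & Warmuth, 1996).

Grandvalet, Canu, and Boucheron (1997) showed that nondegenerate critical points persist for small $t$. They mentioned experimental evidence that NI tends to remove spurious minima (their section 2.3). They also noted that nothing guarantees that a minimizer of $C_{NI}$ exists or is unique (their section 3.1). This suggests following the critical points to the other end of the noise scale. Is there a finite noise level at which only one is left? If so, which feature of the sample determines it?

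Earlier results do not answer these questions. Taylor expansions (Bishop, 1995; Leen, 1995) describe small noise. Noise added to the weights convolves the cost surface with a kernel (Zhou et al., 2019; Mishchenko & Stich, 2023), but input noise does not. Indeed, $C_{NI}$ is bounded and nonconstant, so it is not convex for any $t$.

For a single neuron, Mei, Bai, and Montanari (2018) proved that the critical point in a ball is unique with high probability, for large random samples whose labels follow the model. Yehudai and Shamir (2020) and Vardi, Yehudai, and Shamir (2021) treat realizable targets. For arbitrary labels, the guarantees we know for gradient methods are approximate (Frei, Cao, & Gu, 2020). The closest is due to Diakonikolas, Kontonis, Tzamos, and Zarifis (2022): with weight decay and a suitable isotropic input law, critical points are optimal up to a constant factor.

Here no assumption is made on how inputs or labels are generated. Call $I_1=\{i:y^i>0\}$ the positive class and $I_0=\{i:y^i<1\}$ the negative class. An example with a fractional target is counted once in each. Both classes are assumed nonempty, and we set

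$$D=\max_{i\in I_0,\;k\in I_1}|\mathbf x^k-\mathbf x^i|. \tag{1.2}$$

We first show that NI always confines the weights (see section 2). The main result is that $C_{NI}$ has a single critical point when $\sigma\ge D$ (see section 3). No smaller noise level has this property for all samples (see section 4.1), and no noise level has it once an output layer is added (see section 4.2).

## 2 Critical Points at Any Noise Level

**2.1 Derivatives of the Perturbed Cost.** In the computations of sections 2 and 3, inputs are divided by $\sigma$ and $\mathbf w$ is multiplied by $\sigma$, so that the noise is standard. Observations 2.1 and 3.1 are stated in the original units.

We have $(g-y)^2=(1-y)g^2+y(1-g)^2-y(1-y)$. The derivatives of $g^2$ and $(1-g)^2$ are $2\rho_0$ and $-2\rho_1$, where

$$\rho_j(u)=e^{(2-j)u}(1+e^u)^{-3},\qquad \rho_j'=(2-j-3g)\rho_j .$$

Draw $i$ uniformly, and let $\mathbf X=\mathbf x^i+\boldsymbol\eta$. Reweight the law of $(i,\mathbf X)$ by $(1-y^i)\rho_0(\mathbf w\cdot\mathbf X+b)$ for $j=0$, and by $y^i\rho_1(\mathbf w\cdot\mathbf X+b)$ for $j=1$. Let $N_j>0$ be the total mass, and let $\mathbb E_j$ be the expectation after normalization.

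A direction in parameter space is identified with the affine function $L(\mathbf X)$ that it adds to $\mathbf w\cdot\mathbf X+b$. In this direction,

$$\tfrac12C_{NI}'=N_0\mathbb E_0L-N_1\mathbb E_1L, \tag{2.1}$$

$$\tfrac12C_{NI}''=N_0\mathbb E_0(2-3g)L^2+N_1\mathbb E_1(3g-1)L^2. \tag{2.2}$$

Thus $(\mathbf w,b)$ is critical if and only if $N_0=N_1$ and $\mathbb E_0\mathbf X=\mathbb E_1\mathbf X$.

Write $\mathbf w=s\mathbf e$ with $s\ge0$ and $|\mathbf e|=1$. The subscript $\perp$ denotes the component orthogonal to $\mathbf e$. Under $\mathbb E_j$ and given $i$, the vector $\mathbf X_\perp-\mathbf x^i_\perp$ is standard gaussian in $\mathbf e^\perp$. It is independent of $r=\mathbf e\cdot\mathbf X$, whose density is proportional to

$$e^{zr-r^2/2}\,(1+e^{sr+b})^{-3},\qquad\text{with } z=z^i=\mathbf e\cdot\mathbf x^i+(2-j)s. \tag{2.3}$$

Both classes are therefore described by one exponential family. For $z\in\mathbb R$, let $M(z)$ and $V(z)$ be the mean and variance of $r$ under this density, and let $A(z)\in(0,3)$ be the mean of $3g(sr+b)$. Differentiating in $z$ gives

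$$M'=V>0,\qquad A'=\mathbb E\,3g\,(r-M),\qquad A''=\mathbb E\,3g\,\big((r-M)^2-V\big). \tag{2.4}$$

The derivative of the density in $r$ integrates to zero. Hence

$$M=z-sA,\qquad V=1-sA'. \tag{2.5}$$

**2.2 Noise Injection Confines the Weights.**

**Observation 2.1.** For every $t>0$, all critical points of $C_{NI}$ satisfy $|\mathbf w|\le D/t$, all gradient flow trajectories are bounded, and the infimum of $C_{NI}$ is attained.

*Proof.* At a critical point, $\mathbb E_0M=\mathbb E_1M$. Since $M$ is increasing, $z^i\le z^k$ for some $i\in I_0$ and $k\in I_1$. This reads $s\le\mathbf e\cdot(\mathbf x^k-\mathbf x^i)$, which is the first claim in rescaled units.

Fix $s_0>0$. Uniformly on $|\mathbf w|\le s_0$, as $b\to-\infty$, $N_0$ is of order $e^{2b}$ and $N_1$ is of order $e^b$. A symmetric statement holds as $b\to+\infty$. So there is a $b_0$ such that

$$b\,\partial_bC_{NI}>0\quad\text{if } |\mathbf w|\le s_0 \text{ and } |b|\ge b_0. \tag{2.6}$$

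In particular, the set of critical points is compact.

In rescaled units, gradient flow has velocity $(-t\nabla_{\mathbf w}C_{NI},-\partial_bC_{NI})$. Choose $s_0>2\max_i|\mathbf x^i|$, and then $b_0$, so large that the initial point satisfies $|\mathbf w|<s_0$ and $|b|<b_0$.

Let $\theta(s,b)=M(3s/2)$. This is the mean of the density proportional to $e^{-r^2/2}\cosh^{-3}((sr+b)/2)$. It is odd in $b$, and $\partial_b\theta=-3\,\mathrm{Cov}(r,g)\le0$. Also, $|\theta|\le3s/2$ by equation 2.5. Hence the solution of

$$S'(b)=t\,\theta(S(b),b),\qquad S(-b_0)=s_0,$$

exists on $[-b_0,b_0]$, is even, and satisfies $S\ge s_0$.

The compact set $\{|b|\le b_0,\ |\mathbf w|\le S(b)\}$ contains the initial point. On its sides $|b|=b_0$, the flow points inward by inequality 2.6. Where $|\mathbf w|=S(b)$, we have $z>3s/2$ in class 0 and $z<3s/2$ in class 1, so $\mathbb E_0r>\theta>\mathbb E_1r$. By equation 2.1, the time derivative of $|\mathbf w|-S(b)$ there is

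$$-2t\,\big[N_0\mathbb E_0(r-\theta)-N_1\mathbb E_1(r-\theta)\big]<0 .$$

The trajectory thus stays in this set. It accumulates at a critical point whose cost does not exceed the initial cost. The infimum of $C_{NI}$ is therefore its minimum over the compact set of critical points. ∎

*Remark.* The bound is attained. With a single example $\mathbf x^0$ of target 0 and a single example $\mathbf x^1$ of target 1, the critical point has $\mathbf w=(\mathbf x^1-\mathbf x^0)/t$, the linear discriminant of two gaussians.

## 3 Uniqueness of the Critical Point

**3.1 The Threshold.**

**Observation 3.1.** If $\sigma\ge D$, then $C_{NI}$ has exactly one critical point. It is the global minimum, its Hessian is positive definite, and every gradient flow trajectory converges to it.

It suffices to prove that the Hessian is positive definite at every critical point. Each critical point then attracts a neighborhood of itself. By observation 2.1, every trajectory accumulates at a critical point and hence converges to it. The basins of attraction are disjoint open sets covering $\mathbb R^{d+1}$, so there is only one.

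The rest of this section proves the positivity of the Hessian. It relies on the following properties of the family in equation 2.3, which are derived in the appendix. Set

$$\omega=1-\tfrac23A,\qquad a=A\big(1-\tfrac13A\big)=\tfrac34(1-\omega^2).$$

**Observation 3.2.** For all $s>0$, $b$, and $z$,

$$\frac1{1+s^2a}\le V\le1,\qquad 0\le A'\le saV,\qquad \omega A''\ge0,\qquad |A''|\le s^2a|\omega|V^2 .$$

**3.2 Decomposition of the Hessian.** Fix a critical point. In rescaled units, $s\le D\le1$. Let $\bar{\mathbf X}=\mathbb E_0\mathbf X=\mathbb E_1\mathbf X$, and define $z_*$ by $M(z_*)=\mathbf e\cdot\bar{\mathbf X}$. A star denotes a value at $z_*$. The symmetry $(y,\mathbf w,b)\mapsto(1-y,-\mathbf w,-b)$ turns $A_*$ into $3-A_*$, so we may assume $A_*\le3/2$. Put

$$m=M-M_*,\qquad \alpha=A-A_*,\qquad \kappa=A'-A'_* .$$

Write the direction as $L=c+\mathbf v\cdot(\mathbf X-\bar{\mathbf X})$, with $\mathbf v=v_1\mathbf e+\mathbf v_\perp$ and $(\mathbf v,c)\ne0$. Given $i$, it has mean $c+\xi$ and variance $W$, where

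$$\xi=v_1m+\mathbf v_\perp\cdot(\mathbf x^i-\bar{\mathbf X}),\qquad W=v_1^2V+|\mathbf v_\perp|^2 .$$

Both $m$ and $\xi$ are centered under each $\mathbb E_j$. By equation 2.4, the conditional mean of $3gL^2$ is

$$A\big((c+\xi)^2+W\big)+2A'v_1(c+\xi)+A''v_1^2 .$$

To treat the classes together, set $(G,\epsilon)=(A,1)$ in class 1 and $(G,\epsilon)=(3-A,-1)$ in class 0. Write $\langle F\rangle=\mathbb E_0F+\mathbb E_1F$, and let

$$h=\langle G-1\rangle=1+\mathbb E_1\alpha-\mathbb E_0\alpha .$$

The terms in $A'_*$ cancel between the classes. Equation 2.2 then gives $C''_{NI}=2N_0H$, where $H=H_1+H_2-H_3$ and

$$\begin{aligned}
H_1&=hc^2+\big\langle G\xi^2+2\epsilon(c\alpha+v_1\kappa)\xi+2\epsilon cv_1\kappa\big\rangle,\\
H_2&=\big\langle(G-1)W+\epsilon A''v_1^2\big\rangle,\\
H_3&=\langle\xi^2\rangle .
\end{aligned}$$

The term $H_2$ is the curvature supplied by the noise, and $H_3$ is the curvature lost to the spread of the sample. Below, $i\in I_0$ and $k\in I_1$. An unindexed expectation over $(i,k)$ draws them independently, under $\mathbb E_0$ and $\mathbb E_1$ respectively.

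If $s=0$, then $A=3g(b)$ is constant and $V=1$, so

$$H=c^2+|\mathbf v|^2+(2-A)\,\mathbb E_0\xi^2+(A-1)\,\mathbb E_1\xi^2. \tag{3.1}$$

Here $\langle\xi^2\rangle=\mathbb E(\mathbf v\cdot(\mathbf x^k-\mathbf x^i))^2\le|\mathbf v|^2$, and both $2-A$ and $A-1$ exceed $-1$. Hence $H>0$. From now on, $0<s\le1$.

**3.3 Preliminary Bounds.** We have

$$z^k-z^i=\mathbf e\cdot(\mathbf x^k-\mathbf x^i)-s\in[-1-s,\,1-s].$$

Since $0<M'\le1$, the difference $m^k-m^i$ lies in the same interval. Let $[-p_j,q_j]$ be the smallest interval containing the values of $m$ in class $j$. Then $p_j,q_j\ge0$, and

$$q_1+p_0\le1-s,\qquad p_1+q_0\le1+s .$$

In particular $|m|\le1+s$, and $m\le1-s$ in class 1.

A centered variable in $[-p,q]$ has second moment at most $pq$ and absolute mean at most $2pq/(p+q)$. Both expressions are symmetric, nondecreasing, and superadditive in $(p,q)$. Therefore

$$T:=\langle m^2\rangle\le1-s^2,\qquad \langle|m|\rangle\le1-s^2. \tag{3.2}$$

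We now regard all functions of $z$ as functions of $m$, and denote $d/dm=V^{-1}d/dz$ by a dot. Elementary maximization over $0<A<3$ gives

$$a|\omega|\le0.29,\qquad a^2|\omega|\le0.161,\qquad \frac{a^2}{G}\le\frac49,\qquad \frac{a^2\omega^2}{G}\le0.162. \tag{3.3}$$

The four maxima occur at $\omega^2=1/3$, $\omega^2=1/5$, $G=1$, and $G=3(9-\sqrt{41})/20$.

Equation 2.5 gives $1/V=1+s\dot A$ and $\ddot A=A''/V^3$. With $K=0.29+0.161s^2$, observation 3.2 yields

$$0\le\dot A\le sa,\qquad|\ddot A|\le Ks^2,\qquad\Big|\frac{d}{dm}\frac1V\Big|\le Ks^3,\qquad\Big|\frac{d}{dm}\log V\Big|\le s^3a|\omega|. \tag{3.4}$$

Since $m$ is centered, Taylor's formula for $\alpha$ gives

$$h\ge1-\tfrac12Ks^2T\ge0.94. \tag{3.5}$$

**3.4 Positivity of the Hessian.**

*3.4.1 The Noise Term.* Let $\vartheta=A''/V$ and $B=G-1+\epsilon\vartheta$. Then

$$H_2=hW_*-v_1^2V_*(\mathbb E_0\vartheta-\mathbb E_1\vartheta)+v_1^2\big\langle B(V-V_*)\big\rangle .$$

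By observation 3.2, $\omega\vartheta\ge0$ and $|\vartheta|\le s^2a|\omega|\le0.29s^2$.

We claim that $\vartheta^i-\vartheta^k\le0.29s^2$ for every pair $(i,k)$. This is clear unless $\vartheta^i>0>\vartheta^k$. In that case,

$$\vartheta^i-\vartheta^k\le\tfrac34s^2(\omega^i-\omega^k)=\tfrac12s^2(A^k-A^i)\le\tfrac38s^3(1-s)<0.29s^2 .$$

Next, the bounds 3.4 and $V\le1$ give $|V-V_*|\le Ks^3V_*|m|$.

- In class 1, $A\le\frac32+\frac34s(1-s)<1.7$. Given the sign of $\vartheta$, this implies $|B|\le1$.
- In class 0, the sign of $\vartheta$ gives $|B|\le2$. Where $m\le0$, we have $A\le A_*\le3/2$, so $B>0$. There we also have $V\ge V_*$, because $V'=-sA''\le0$ while $A\le3/2$. Only examples with $m>0$ contribute negatively, and they carry half of $\mathbb E_0|m|$.

In both classes, therefore, $\mathbb E_jB(V-V_*)\ge-Ks^3V_*\mathbb E_j|m|$. Since $v_1^2V_*\le W_*$,

$$H_2\ge W_*\big[h-0.29s^2-Ks^3(1-s^2)\big]. \tag{3.6}$$

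*3.4.2 The Spread Term.* Let $T_\perp=\langle|\mathbf x_\perp-\bar{\mathbf X}_\perp|^2\rangle$, where $\mathbf x$ is the unperturbed input. The Cauchy-Schwarz inequality gives $H_3\le W_*(T/V_*+T_\perp)$.

By equation 2.5, $z^k-z^i$ has mean $s(h-1)$. The hypothesis $D\le1$ therefore gives

$$1\ge\mathbb E|\mathbf x^k-\mathbf x^i|^2=\mathbb E(z^k-z^i)^2+s^2(2h-1)+T_\perp .$$

Since $\dot z=1/V$, the bounds 3.4 give $|z-z_*-m/V_*|\le\frac12Ks^3m^2$. Using $0<M'\le1$ again,

$$\mathbb E(z^k-z^i)^2\ge\mathbb E(z^k-z^i)(m^k-m^i)=\langle(z-z_*)m\rangle\ge\frac T{V_*}-\tfrac12Ks^3(1+s)T .$$

Hence

$$H_3\le W_*\big[1-s^2(2h-1)+\tfrac12Ks^3(1+s)T\big]. \tag{3.7}$$

Put $Y=s\sqrt{W_*}$. Combining inequalities 3.2 and 3.5 through 3.7,

$$H_2-H_3\ge Y^2\Big[0.71-\tfrac12K(1-s^2)(1+3s+3s^2)\Big]\ge0.27\,Y^2. \tag{3.8}$$

For the last step, Descartes' rule of signs shows that the subtracted polynomial has a single positive critical point. It lies near $s=0.647$, where the value is $0.436$ to three decimals.

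*3.4.3 The Cross Terms.* Completing the square in $\xi$ gives

$$H_1\ge hc^2-\Big\langle\frac{(c\alpha+v_1\kappa)^2}{G}\Big\rangle-2|cv_1|\,\langle|\kappa|\rangle. \tag{3.9}$$

The function $\log G$ is $s$-Lipschitz in $m$, and $|m|\le2$. Hence, if $F(0)=0$ and $|\dot F|\le C\sqrt G$,

$$\frac{F(m)^2}{G(m)}\le C^2\Big(\int_0^{|m|}e^{s\mu/2}\,d\mu\Big)^2\le C^2m^2\Big(\frac{e^s-1}{s}\Big)^2\le C^2m^2(1+2s).$$

The last inequality follows from convexity on $[0,1]$. Moreover, $s^2(1-s^2)(1+2s)\le0.62$, the maximum being near $s=0.752$.

Apply this to $F=\alpha$ and to $F=\Lambda:=s^{-1}\log(V/V_*)$. The bounds 3.2 through 3.4 give

$$\langle\alpha^2/G\rangle\le\tfrac49\cdot0.62<0.28,\qquad\langle\Lambda^2/G\rangle\le0.162\cdot0.62\,s^2 .$$

They also give $\langle|\Lambda|\rangle\le0.29s^2(1-s^2)\le0.112\,s$.

The logarithmic mean is at most the arithmetic mean, and $V_*\ge4/7$. Therefore

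$$|\kappa|=\frac{|V-V_*|}s\le\frac{1+V_*}2\,|\Lambda|\le1.04\sqrt{V_*}\,|\Lambda| .$$

It follows that $v_1^2\langle\kappa^2/G\rangle\le0.11Y^2$ and $|v_1|\langle|\kappa|\rangle\le0.12Y$. Since $\sqrt{0.28\cdot0.11}+0.12<0.3$, inequality 3.9 and the Cauchy-Schwarz inequality give

$$H_1\ge0.66c^2-0.6|c|Y-0.11Y^2 .$$

Adding inequality 3.8,

$$H\ge0.66c^2-0.6|c|Y+0.16Y^2 .$$

This form is positive definite, because $0.3^2<0.66\cdot0.16$. As $(c,Y)\ne0$, we get $H>0$, which completes the proof of observation 3.1. ∎

## 4 Limits of the Suppression of Local Minima

**4.1 Sharpness of the Threshold.** We return to the original units. Place $n$ examples with target 1 on the sphere of radius $D$ about the origin, with barycenter $\mathbf 0$. Place $\ell-n$ examples with target 0 at the origin, and let $p=n/\ell$. The constant predictor, given by $\mathbf w=\mathbf 0$ and $g(b)=p$, is critical for every $t$. By equation 3.1, its Hessian has the signature of

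$$c^2+|\mathbf v|^2-\frac{1-3p}{nt}\sum_{k\in I_1}(\mathbf v\cdot\mathbf x^k)^2. \tag{4.1}$$

**Observation 4.1.** Whenever $0<\sigma<D$, there is a one-dimensional sample with binary targets and with that value of $D$ for which $C_{NI}$ has a spurious local minimum.

*Proof.* Put two positive examples at $\pm D$, and take $\ell$ so large that $t<(1-3p)D^2$. By expression 4.1, the constant predictor is a saddle. It is the only critical point with $w=0$. By observation 2.1 and symmetry, the global minimizers form two nonempty compact sets, $E_+\subset\{w>0\}$ and $E_-\subset\{w<0\}$. Let $C^*$ be the minimal cost, and let $U\subset\{w<0\}$ be a compact neighborhood of $E_-$.

Now move the example at $-D$ to $-D+\delta$, with $\delta>0$ small. This leaves $D$ unchanged. It strictly lowers the cost where $w>0$ and strictly raises it where $w<0$. For small $\delta$, the minimum of the new cost over $U$ is still attained in the interior of $U$. Its value exceeds $C^*$, whereas the new cost on $E_+$ is below $C^*$. ∎

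*Remark 1.* Put the positive examples at the vertices of a regular $n$-gon in the plane, $n\ge3$, with $p<1/3$. The constant predictor is a saddle for $t<t_0=(1-3p)D^2/2$. By symmetry, there are then at least $n$ global minimizers. Thus for $\sigma<D/\sqrt2$, the number of minima has no bound depending only on $\sigma/D$, even when $d=2$.

*Remark 2.* Increasing the noise can create a spurious minimum. Take $n=3$ and $p\le0.1$ in remark 1. At $t=t_0$, the expansion of the cost in $\mathbf w$ at the constant predictor has no quadratic term. Its cubic term is

$$-\frac{p(1-p)^2}{3\ell}\big[(1-3p)^2-3p(1-p)\big]\sum_{k\in I_1}(\mathbf w\cdot\mathbf x^k)^3,$$

which is not identically zero. So the constant predictor is not a global minimum at $t_0$, nor, by continuity, for slightly larger $t$. Yet it turns from a saddle into a strict local minimum as $t$ crosses $t_0$. The configuration is borrowed from Duistermaat's mixture of three gaussians with four modes (Carreira-Perpiñán & Williams, 2003).

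**4.2 Adding an Output Layer.** Consider now the functions $\beta_0+\beta_1g(\mathbf w\cdot\mathbf x+b)$, with all parameters trained. The output weight allows the hidden unit to remain nonlinear at the scale of the noise, and the conclusion changes.

**Observation 4.2.** For every $d\ge2$, there is a sample of size $\binom{d+4}4$ whose perturbed cost over this class has, for all sufficiently large $t$, spurious local minima with $\mathbf w$ in $2^d-2$ different orthants.

*Proof.* Let $Z$ be standard gaussian. For $s>0$, let $\Theta(s,b)$ be the squared correlation between $g(sZ+b)$ and the Hermite polynomial $Z^4-6Z^2+3$. We first show that the maximizers of $\Theta$ form a nonempty compact set.

By symmetry, we may take $b\le0$. A sequence leaving every compact subset of $(0,\infty)\times\mathbb R$ has a subsequence of one of four kinds.

1. If $s\to0$, then $(g(sZ+b)-g(b))/(sg'(b))\to Z$ in $L^2$, because $\log g'$ is 1-Lipschitz. Hence $\Theta\to0$.
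2. If $s\to\infty$ and $-b/s\to\infty$, then $g(sR+b)/g(s(R+1)+b)\to0$ for each $R$. After normalization in $L^2$, $g(sZ+b)$ tends weakly to 0. Hence $\Theta\to0$.
3. If $s\to\infty$ and $-b/s\to\tau\in\mathbb R$, then $g(sZ+b)\to1_{Z>\tau}$ in $L^2$.
4. If $s$ has a finite positive limit and $b\to-\infty$, then $e^{-b}g(sZ+b)$ tends in $L^2$ to an exponential $e^{sZ}$.

The squared correlation of a step tends to 0 as $|\tau|\to\infty$, so there is a best step. Replace it by $g(s(Z-\tau))$ with $s$ large. Because $g(u)-1_{u>0}$ is odd, the mean and the Hermite coefficient change by $O(s^{-2})$. Because $g^2=g-g'$, the variance decreases by a term of exact order $1/s$. So $\Theta$ exceeds the value of the best step.

The squared correlation of $e^{sZ}$ is $s^8/(24(e^{s^2}-1))$, which is maximal at some $s^2>3$. As $b\to-\infty$,

$$e^{-b}g(sZ+b)=e^{sZ}-e^be^{2sZ}+O(e^{2b})\quad\text{in }L^2 .$$

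The second term changes $\log\Theta$ by $2(e^{s^2}-15)e^{b+3s^2/2}+O(e^{2b})$, which is positive. So $\Theta$ also exceeds the value of the best exponential. This proves the claim. Let $U$ be a compact neighborhood of the maximizers in $(0,\infty)\times\mathbb R$.

Next, consider on the unit sphere the nonnegative quartic form

$$P(\mathbf e)=|\mathbf e|^4-\sum_ke_k^4+\delta\Big(\sum_ke_k\Big)^4 .$$

For $\delta=0$, its maximizers are the $2^d$ points $(\pm1,\dots,\pm1)/\sqrt d$. Surround each by a closed cap inside its open orthant. For small $\delta>0$, the maximum of $P$ on each cap is attained only in the interior. Only the two caps around $\pm(1,\dots,1)/\sqrt d$ contain global maximizers.

Choose inputs on which interpolation by polynomials of degree at most 4 is uniquely solvable. There are then targets $y^i\in[0,1]$ and a $\lambda>0$ such that the weights $y^i-\frac12$ annihilate all polynomials of degree at most 3, and

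$$\frac1\ell\sum_i\big(y^i-\tfrac12\big)(\mathbf e\cdot\mathbf x^i)^4=\lambda P(\mathbf e).$$

Write $\sigma\mathbf w=s\mathbf e$. Minimizing the cost over $(\beta_0,\beta_1)$ leaves $\mathrm{Var}(y)-\mathrm{Cov}(y,g)^2/\mathrm{Var}(g)$. Taylor expansion in $\mathbf x^i/\sigma$ and gaussian integration by parts give

$$\sigma^8\,\frac{\mathrm{Cov}(y,g)^2}{\mathrm{Var}(g)}\longrightarrow\frac{\lambda^2}{24}\,P(\mathbf e)^2\,\Theta(s,b)\qquad(\sigma\to\infty),$$

uniformly in $\mathbf e$ and $(s,b)\in U$. For large $\sigma$, the product of each cap with $U$ therefore contains an interior local minimum of the reduced cost. Completed with the optimal $(\beta_0,\beta_1)$, it is a local minimum of the full cost. It is spurious for all caps but two. ∎

## 5 Conclusion and Perspective

For a logistic neuron with a bias, one geometric quantity governs the effect of NI on the critical points: the largest distance $D$ between examples of opposite classes. Weights at critical points never exceed $D/\sigma^2$, and $\sigma=D$ is exactly the noise level beyond which every sample has a single critical point. The approach to that level need not be monotone, and the guarantee is lost once an output layer is trained.

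The threshold is sharp in the worst case. It is a large amount of noise, and a given sample may need much less. The samples of section 4.1 are strongly unbalanced, so it would be interesting to know the threshold for a prescribed proportion of positive examples. Nothing has been proved here about the cost computed from finitely many noise replications, or about other activation functions. The proof uses the logistic function to place both classes in one exponential family, and other sigmoids will require a substitute for this step.

## Appendix: Proof of Observation 3.2

Since $g$ is increasing, $A'=\mathrm{Cov}(3g,r)>0$, and $V\le1$ by equation 2.5. Write the density in equation 2.3 as $e^{-\Phi(r)}$. Integration by parts gives

$$\mathbb E\,(r-M)\Phi'=1,\qquad \mathbb E\,\Phi'^2=\mathbb E\,\Phi''=1+3s^2\,\mathbb E\,g(1-g)\le1+s^2a,$$

where the last step is Jensen's inequality. The Cauchy-Schwarz inequality then gives the Cramér-Rao bound $V(1+s^2a)\ge1$. By equation 2.5, this is equivalent to $A'\le saV$.

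For $A''$, we use the method of duplicate variables, familiar from correlation inequalities for spin systems (Ellis, Monroe, & Newman, 1976). For $n>0$, let

$$Z_n(\zeta)=\int e^{\zeta r-r^2/2}\cosh^{-n}(sr/2)\,dr,\qquad V_n=(\log Z_n)'' .$$

The variance $V_n$ is even. We claim that it is nondecreasing in $|\zeta|$.

Take two independent variables $r_1,r_2$ with the corresponding density. Put $P=(r_1+r_2)/2$ and $Q=(r_1-r_2)/2$, so that $V_n=2\,\mathbb EQ^2$. The density of $(|P|,|Q|)$ is proportional to

$$\cosh(2\zeta P)\,e^{-P^2-Q^2}\,(\cosh sP+\cosh sQ)^{-n}.$$

The law of $|P|$ increases with $|\zeta|$ in the likelihood ratio order. The conditional law of $|Q|$ given $|P|$ does not depend on $\zeta$. It increases with $|P|$ in the same order, because $(C+x)/(C'+x)$ is increasing in $x>0$ when $0<C<C'$. The claim follows.

After translating $r$ by $b/s$, equation 2.3 is the case $n=3$, with $\zeta=z-3s/2+b/s$. We have $A=3/2$ at $\zeta=0$, so $\omega$ has the sign of $-\zeta$. As $sA''=-V_3'(\zeta)$, it follows that $\omega A''\ge0$, and that $A''=0$ where $\omega=0$.

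Finally, $g(u)$ and $1-g(u)$ equal $e^{\pm u/2}/(2\cosh(u/2))$. Hence

$$\log\frac A{3-A}=\log Z_4(\zeta+s/2)-\log Z_4(\zeta-s/2).$$

The derivative of the left side is $q=A'/a\le sV$. Differentiating again gives $q'=V_4(\zeta+s/2)-V_4(\zeta-s/2)$, so $\omega q'\le0$. Now

$$A''=(aq)'=a\omega q^2+aq' .$$

The sum has the sign of its first term, and its second term has the opposite sign. Therefore $|A''|\le a|\omega|q^2\le s^2a|\omega|V^2$. ∎
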